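\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\d{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{\bf A Picard criterion and exact rates for the EM solution of Fredholm equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the Kullback--Leibler residuals of the multiplicative (EM, Richardson--Lucy) algorithm for Fredholm equations with a probability kernel. Provided that the ratio of the data to the fitted densities stays bounded, the sum of the first $m$ residuals is comparable, for every $m$, to the minimum of an entropy--penalized Hellinger distance. Consequently, the residuals are summable if and only if the equation has a solution of finite entropy relative to the starting density. Every such equation meets the proviso once its kernel is averaged with the data, which does not change the solutions. For positive continuous kernels on compact spaces with a unique solution, the comparison constant tends to $1/2$ whenever the minimum is unbounded and slowly varying. We apply this to periodic deconvolution of fractal measures and of point sources on a background. For finitely many point sources in dimension $d$, with no background and a smooth, positive, injective blur, the $m$th residual is asymptotic to $d/(8m)$. For a nondegenerate nonparametric maximum likelihood problem the corresponding rate is $d/(2m)$.
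\end{abstract}

\section{Introduction}

Many problems in statistics and imaging ask for a probability density $p$ that satisfies the {\em Fredholm equation of the first kind}
\begin{equation}\label{fred}
f(x)=\int_\Theta k(x,\theta)\,p(\theta)\,\d\theta ,
\end{equation}
where $f$ and each $k(\cdot,\theta)$ are known probability densities on $\XX$. Two basic questions are whether a solution exists and how quickly an iterative method reproduces $f$.

In Hilbert space, without the positivity constraint, these questions are answered together. Suppose the operator is compact, with dense range and singular values $\sigma_j\le1$, and let $c_j$ be the coefficients of $f$ in the singular basis. Picard's criterion says that a square--integrable solution exists exactly when $\sum_j c_j^2/\sigma_j^2<\infty$. The fits $f_m$ of the additive iteration of Landweber (1951), started from zero, satisfy
\[
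\sum_{m\ge0}\|f-f_m\|_2^2=\sum_j\frac{c_j^2}{\sigma_j^2(2-\sigma_j^2)} .
\]
So solvability is equivalent to summability of the residuals, and no singular system has to be computed. See Diaz and Metcalf (1970) for the link between iteration and Picard's criterion.

When $p$ has to be a density, the usual method is the multiplicative algorithm of Richardson (1972), Lucy (1974) and Vardi and Lee (1993). Chae, Martin and Walker (2019) apply it to mixing densities and first passage times. They prove, under an integrability condition, that its Kullback--Leibler residual $D_m$ decreases to the smallest possible value, and they leave aside the existence of a solution. Their work is the starting point for this paper.

The available theory runs from assumptions on the solution to conclusions about the algorithm. A solution of finite entropy makes the residuals summable; this goes back to Cover (1984) and Csisz\'ar and Tusn\'ady (1984). For integral equations, see M\"ulthei and Schorr (1989), Resmerita, Engl and Iusem (2007), and the survey of Clason, Kaltenbacher and Resmerita (2018). Aubin-Frankowski, Korba and L\'eger (2022) derive an $O(1/m)$ bound through mirror descent, again under finite entropy. That assumption excludes point sources and discrete maximum likelihood estimates, whose role is studied by Pouchol and Verdier (2020). For sparse problems and the related method of entropic mirror descent, Chizat (2022) obtains the rate $O(m^{-1}\log m)$. We know of no published converse to the summability result, and of no lower bound for the multiplicative algorithm that matches the upper bound equation by equation.

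Here we supply both. Section~2 describes the algorithm and a one--sided boundedness condition, which can always be arranged by replacing $k$ with $(k+f)/2$. Under this condition, Section~3 determines $D_0+\dots+D_{m-1}$ up to constant factors, and deduces that $\sum_m D_m<\infty$ exactly when \eqref{fred} has a solution of finite entropy. Section~4 finds the exact constant for positive continuous kernels on compact spaces, assuming uniqueness and slow variation. Section~5 treats periodic deconvolution. For kernels of order at most two the residual series measures the local dimension of the solution; for normal blur of point sources on a positive background it grows like $\log\log m$; and for smooth blur of point sources alone, $D_m\sim d/(8m)$. Section~6 considers equations with no solution, including maximum likelihood for a finite sample, and Section~7 concludes.

\section{The algorithm}

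Let $(\XX,\d x)$ and $(\Theta,\d\theta)$ be $\sigma$--finite measure spaces, and let $k$ be jointly measurable. For a density or probability measure $q$ on $\Theta$, denote the mixture by $f_q$. Put
\[
D(f,g)=\int f\log(f/g),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le D(f,g).
\]
From an initial density $p_0$, the algorithm computes
\begin{equation}\label{em}
p_{m+1}=p_m r_m,\qquad r_m(\theta)=\int\frac{k(x,\theta)f(x)}{f_m(x)}\,\d x,\qquad f_m=f_{p_m},
\end{equation}
with $0/0=0$. We read $p_m/p_0$ as $r_0\cdots r_{m-1}$, and write
\[
D_m=D(f,f_m),\qquad S_m=\sum_{j<m}D_j,\qquad g_m=f/f_m-1 .
\]
Thus $r_m-1=\int k\,g_m\,\d x$ and $\int f_mg_m=0$. We also use the non--negative functions
\[
\varphi(z)=z\log z-z+1,\qquad \psi(z)=z-1-\log z .
\]

Two known consequences of Jensen's inequality will be needed. First, $\log(f_{m+1}/f_m)\ge\int(kp_m/f_m)\log r_m\,\d\theta$, and integration against $f$ gives
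\begin{equation}\label{mono}
D_m-D_{m+1}\ge D(p_{m+1},p_m)=\int p_m\,\varphi(r_m)\ge0 .
\end{equation}
Second, $\log r_j\ge\int k\log(f/f_j)\,\d x$, so any solution $p$ has $\int p\log r_j\ge D_j$. Since $\int q\log(p_m/p_0)\le D(q,p_0)$ for every density $q$, it follows that
\begin{equation}\label{classical}
S_m\le D(p,p_0)\qquad\text{for every solution $p$ of \eqref{fred}.}
\end{equation}

Our condition is that, for some constant $A\ge1$,
\begin{equation}\label{A}
f\le A f_m\quad\text{almost everywhere, for all }m\ge0. \tag{A}
\end{equation}
It holds when $k\ge f/A$, and so under the common assumption that $f$ is bounded and $k$ is bounded away from zero. For an arbitrary kernel, consider
\begin{equation}\label{avg}
\bar k(x,\theta)=\tfrac12\{k(x,\theta)+f(x)\}.
\end{equation}
Its mixtures are $\bar f_q=(f_q+f)/2$. Hence the equation with kernel $\bar k$ has the same solutions as \eqref{fred}, and it satisfies \eqref{A} with $A=2$. Also $H(f,f_q)/4\le H(f,\bar f_q)\le H(f,f_q)$. This averaging is a familiar device in likelihood theory; see van de Geer (1993).

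A simple example shows what to expect. Let $k(\cdot,\theta)$ be the $N(\theta,1)$ density and $f$ the $N(0,1+\tau)$ density. A centered normal start gives $p_m=N(0,v_m)$, with
\[
v_{m+1}=v_m+(\tau-v_m)\,v_m^2/(1+v_m)^2 .
\]
If $\tau>0$, there is a density solution and $D_m$ decays geometrically. If $\tau=0$, the only solution is a point mass; then $v_m^2\sim1/(2m)$ and $D_m\sim1/(8m)$, so the residual series just fails to converge. If $-1<\tau<0$, there is no solution, and $D_m$ exceeds its limit by about $1/(2m)$. Both constants will reappear below.

\section{Convergence properties}

Define the entropy--penalized objective and its infimum over densities,
\[
J_m(q)=m\,H^2(f,f_q)+D(q,p_0),\qquad V(m)=\inf_q J_m(q).
\]
The function $V$ depends on the equation and on $p_0$, and makes no reference to the algorithm. The first theorem does not assume that \eqref{fred} is solvable.

\begin{theorem}\label{two}
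Under \eqref{A}, for every $m\ge1$,
\[
\frac{V(m)}{13A}\le\frac{J_m(p_m)}{13A}\le S_m\le(27+2\log A)\,V(m).
\]
\end{theorem}

The lower bound adapts an idea that Burger, Resmerita and Benning (2020) use for the entropic Landweber method with a solvable equation: bound the entropy of an iterate by pairing its residual with the earlier ones. The upper bound is a truncated form of the Csisz\'ar--Tusn\'ady argument.

\begin{proof}
By \eqref{A}, $|g_j|\le A$ and
\[
\int f_jg_j^2\le(1+\sqrt A)^2H^2(f,f_j)\le4AD_j .
\]
Let $j<m$ and $u=\sqrt{f_m}-\sqrt{f_j}$. The triangle inequality and \eqref{mono} give $\int u^2\le4D_j$. Hence
\[
\int p_m(r_j-1)=\int(f_m-f_j)g_j=\int\big(u^2+2u\sqrt{f_j}\big)g_j\le4AD_j+8\sqrt A\,D_j .
\]
Since $\log(p_m/p_0)\le\sum_{j<m}(r_j-1)$, we obtain
\begin{equation}\label{ent}
D(p_m,p_0)\le12A\,S_m .
\end{equation}
Also $mH^2(f,f_m)\le mD_m\le S_m$. This proves the lower bound.

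For the upper bound, take $q$ with $D(q,p_0)<\infty$ and put $h=H^2(f,f_q)$. Define
\[
t=\min(f/f_q,4),\qquad s(\theta)=\int k(x,\theta)t(x)\,\d x,\qquad \eta=\int(f-tf_q),
\]
with $t=0$ where $f_q=0$. Then $tf_q\le f$ and $0\le s\le4$. Pointwise,
\[
f-4f_q\le\tfrac43(\sqrt f-\sqrt{f_q})^2,\qquad f_q(t-1)^2\le9(\sqrt f-\sqrt{f_q})^2 .
\]
Therefore
\begin{equation}\label{trunc}
0\le\eta\le\tfrac43h,\qquad \int q(s-1)^2\le\int f_q(t-1)^2\le9h .
\end{equation}
Where $s>0$, Jensen's inequality for the density $kt/s$ gives
\[
s\log r_j\ge s\log s+\int kt\log(f/f_j)\,\d x-\int kt\log t\,\d x .
\]
Integrate against $q$. The three terms on the right are controlled by
\begin{align*}
\int qs\log s&\ge\int q(s-1)=-\eta,\\
\int tf_q\log(f/f_j)&\ge D_j-\eta\log A,\\
\int f_q\,t\log t&\le\int f_q\,t(t-1)\le9h-\eta .
\end{align*}
Summing over $j<m$, we get
\begin{equation}\label{sumup}
S_m\le(9+\tfrac43\log A)\,mh+\int qs\log(p_m/p_0).
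\end{equation}
Put $z=q/p_0$. The inequality $a\log b\le\varphi(a)+b-1$ bounds the last integral by $\int p_0\,\varphi(sz)$. Now
\begin{align*}
\varphi(sz)&=s\varphi(z)+z\varphi(s)+(s-1)(z-1),\\
(s-1)(z-1)&\le z(s-1)^2+(2-s)(\sqrt z-1)^2 ,
\end{align*}
where the second line uses $z-1=2\sqrt z(\sqrt z-1)-(\sqrt z-1)^2$. Because $\varphi(s)\le(s-1)^2$ and $(\sqrt z-1)^2\le\varphi(z)$, it follows that $\varphi(sz)\le4\varphi(z)+2z(s-1)^2$. By \eqref{trunc}, the integral in \eqref{sumup} is then at most $4D(q,p_0)+18h$. So $S_m\le(27+2\log A)J_m(q)$, as required.
\end{proof}

The counterpart of Picard's criterion follows.

\begin{theorem}\label{picard}
Assume \eqref{A}, and let $\mathcal S$ be the set of densities solving \eqref{fred}. For every $m\ge0$,
\begin{equation}\label{tail}
\sum_{j\ge m}D_j\;\le\;\inf_{p\in\mathcal S}D(p,p_m)\;\le\;12A\sum_{j\ge m}D_j ,
\end{equation}
where $\inf\emptyset=\infty$. In particular, for arbitrary $k$, $f$ and $p_0$, equation \eqref{fred} has a solution with $D(p,p_0)<\infty$ if and only if the algorithm run with the kernel \eqref{avg} has summable residuals.
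\end{theorem}

\begin{proof}
By restarting the algorithm, we may take $m=0$. The first inequality is \eqref{classical}. Suppose that $S_\infty<\infty$. By \eqref{ent}, the functions $p_m/p_0$ are uniformly integrable under $p_0$. So a subsequence of $(p_m)$ converges weakly in $L_1$ to a density $p$. Relative entropy is weakly lower semicontinuous, whence $D(p,p_0)\le12AS_\infty$. Along the subsequence $f_m\to f_p$ weakly, while $D_m\to0$ gives $f_m\to f$ in $L_1$. Thus $p\in\mathcal S$.
\end{proof}

We make three remarks. First, Theorem~\ref{two} says that stopping at step $m$ minimizes $J_m$ within a constant factor, whatever the data. With the kernel \eqref{avg} the factor is universal, and $f$ may equally be a kernel density estimate, as in Chae et al.\ (2019). Since $D_m$ is monotone, the theorem also gives, for $0<a<1$, that $D_m=O(m^{-a})$ if and only if $V(m)=O(m^{1-a})$.

Second, \eqref{A} cannot simply be dropped. Let $\XX=\Theta=\{1,2,\dots\}\times\{0,1\}$. Let the kernel fix $(i,0)$, and send $(i,1)$ to itself with probability $2^{-i}$ and to $(i,0)$ otherwise. Take $f=f_p$ with $p(i,1)=2^{-i}$; this $p$ is the only solution. Let $p_0$ give mass $2^{-i}$ to the $i$th pair, with a fraction $\exp(-2^i)$ of it at $(i,1)$. Then $D(p,p_0)=\infty$. But $D_0\le1$ and $p_1(i,1)\ge4^{-i}$, so \eqref{classical} gives $S_\infty\le1+D(p,p_1)<\infty$.

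Third, a series criterion needs some restriction such as finite entropy. Let $k$ be continuous on $[0,1]^2$, with $P\mapsto f_P$ injective. Suppose that $a_m\ge0$ are functionals, continuous in the uniform norm, with $\sum_m a_m(f_p)<\infty$ for all densities $p$. The sets $\{P:\sum_m a_m(f_P)\le N\}$ are weakly closed. By Baire's theorem, one of them contains an $L_1$ ball of densities, and hence a measure $(1-\eps)p+\eps\delta_0$. So the series also converges for an equation with no density solution.

\section{The exact constant}

Here and below, $C$ denotes a constant that may change from line to line.

\begin{theorem}\label{exact}
Let $\XX$ and $\Theta$ be compact metric spaces with finite Borel reference measures, and let $k$ be continuous and strictly positive. Suppose that $f=f_P$ for exactly one probability measure $P$.
\begin{enumerate}
\item[(i)] If $V$ is bounded, then $P$ has a density $p$, and
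\[
D(p,p_m)=\{2+o(1)\}\sum_{j\ge m}D_j+O(D_m).
\]
\item[(ii)] If $V(m)\to\infty$ and $V(2m)/V(m)\to1$, then
\[
2S_m\sim V(m)\sim D(p_m,p_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All mixtures, and all the $r_j$, lie between two positive constants. So \eqref{A} holds, and $H^2(f,f_q)$, $D(f,f_q)$ and $\|f-f_q\|_2^2$ are comparable. By compactness and uniqueness, $H(f,f_q)\to0$ forces $q\to P$ weakly and $f_q\to f$ uniformly. In both cases $V(m)=o(m)$, so $D_m\to0$ by Theorem~\ref{two}. Hence $g_j\to0$ uniformly. As $D_j=\int f_j\varphi(1+g_j)$,
\[
\chi_j^2:=\int fg_j=\int f_jg_j^2=\{2+o(1)\}D_j .
\]
For any density $q$ we have the identity
\begin{equation}\label{iden}
\int q\log r_j=\chi_j^2+\int(f_q-f)g_j-\int q\,\psi(r_j).
\end{equation}

We bound the last term. Since $\|g_j\|_1\le C\sqrt{D_j}$ and $k$ is uniformly continuous, the functions $(r_j-1)/\sqrt{D_j}$, for $D_j>0$, are uniformly bounded and equicontinuous. So are the functions $\psi(r_j)/D_j$, because $\psi(z)/(z-1)^2$ is smooth for $z>0$. Let $\omega(q)$ be the supremum, over this last family, of the absolute difference between the integrals under $q$ and $P$. By the Arzel\`a--Ascoli theorem, $\omega(q)\to0$ as $q\to P$ weakly. Moreover $\psi(r_j)\le C\varphi(r_j)$, so \eqref{mono} yields
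\begin{equation}\label{quad}
0\le\int q\,\psi(r_j)\le C(D_j-D_{j+1})+\{\omega(q)+\omega(p_j)\}D_j .
\end{equation}

In case (i), Theorems~\ref{two} and~\ref{picard} show that $p$ exists and that $D(p,p_m)\to0$. Thus $D(p,p_m)=\sum_{j\ge m}\int p\log r_j$, and \eqref{iden} and \eqref{quad} with $q=p$ give the claim.

In case (ii), $S_m\asymp V(m)\to\infty$. Sum \eqref{iden} over $j<m$, using $\sum_{j<m}\sqrt{D_j}\le\sqrt{mS_m}$. For any densities $q_m\to P$ this gives
\begin{equation}\label{master}
\int q_m\log\frac{p_m}{p_0}=\{2+o(1)\}S_m+O\Big(\sqrt{mH^2(f,f_{q_m})\,S_m}\Big).
\end{equation}
Choose first $q_m$ with $J_{2m}(q_m)\le V(2m)+1$. Then
\[
mH^2(f,f_{q_m})=J_{2m}(q_m)-J_m(q_m)\le V(2m)+1-V(m)=o(S_m),
\]
and in particular $q_m\to P$. The left side of \eqref{master} is at most $D(q_m,p_0)\le V(2m)+1$. Hence $\limsup 2S_m/V(m)\le1$.

Next choose $q_m=p_m$. Since $nD_n\le S_n$, we get
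\[
V(n)\le J_n(p_n)\le\{2+o(1)\}S_n+C\sqrt{nD_nS_n}\qquad(n\to\infty).
\]
Fix an integer $M$ and put $n_l=\lfloor2^{-l}m\rfloor$. By monotonicity, $n_lD_{n_l}\le2(S_{n_l}-S_{n_{l+1}})$. So some $n\in\{n_0,\dots,n_{M-1}\}$ has $nD_n\le2S_m/M$. For this $n$ we have $V(n)\sim V(m)$, and so
\[
\limsup V(m)/S_m\le2+CM^{-1/2}.
\]
Letting $M\to\infty$ proves $V(m)\sim2S_m$. It follows that $mD_m\le2(S_m-S_{\lfloor m/2\rfloor})=o(S_m)$, and \eqref{master} with $q_m=p_m$ gives $D(p_m,p_0)\sim2S_m$.
\end{proof}

\section{Deconvolution of singular measures}

Let $\XX=\Theta=\RR^d/\mathbb Z^d$, $p_0=1$ and $k(x,\theta)=\kappa(x-\theta)$. Throughout this section $\kappa$ is a continuous, strictly positive density whose Fourier coefficients $\widehat\kappa(n)$ are all non--zero, and $f=f_P$ for a probability measure $P$. We are then in the setting of Theorem~\ref{exact}, and
\begin{equation}\label{four}
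H^2(f,f_q)\asymp\sum_n|\widehat\kappa(n)|^2\,|\widehat q(n)-\widehat P(n)|^2 .
\end{equation}

To estimate $V$ we use two consequences of convexity. If $q=\sum_i w_iq_i$ is a mixture of densities, and $B_1,\dots,B_I$ are disjoint sets of volumes $|B_i|$, then
\begin{equation}\label{entb}
D(q,p_0)\le\sum_iw_i\log\sup q_i,\qquad
D(q,p_0)\ge\sum_{i=1}^I q(B_i)\log\frac1{|B_i|}-\log(I+1).
\end{equation}
Let $u_\eps$ be the uniform density on the ball $B(0,\eps)$. It satisfies $|1-\widehat u_\eps(n)|\le C\min(1,\eps^2|n|^2)$.

We start with kernels of low order.

\begin{theorem}\label{dim}
Suppose $|\widehat\kappa(n)|\asymp(1+|n|)^{-\beta}$ with $d/2<\beta\le2$. Suppose also that the local dimension $\alpha(\theta)=\lim_{r\to0}\log P(B(\theta,r))/\log r$ exists $P$--almost everywhere. Then
\[
\frac{S_m}{\log m}\longrightarrow\frac12\int\frac{d-\alpha(\theta)}{2\beta-d+\alpha(\theta)}\,\d P(\theta).
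\]
\end{theorem}

\begin{proof}
It suffices to show that $V(m)/\log m$ tends to the integral. Theorem~\ref{exact} then applies if the integral is positive, and Theorem~\ref{two} if it is zero.

Recall that $0\le\alpha\le d$ almost everywhere under $P$. Fix $\eta>0$. By Egorov's theorem there are disjoint compact sets $E_1,\dots,E_I$, of total mass above $1-\eta$, and numbers $a_i\in[0,d]$ and $r_0>0$, such that
\[
r^{a_i+\eta}\le P(B(\theta,r))\le r^{a_i}\qquad(\theta\in E_i,\ r\le r_0).
\]
Let $E_0$ be the remaining set and $a_0=0$. Write $P_i$ for the restriction of $P$ to $E_i$, and $e_i=2\beta-d+a_i\in(0,4]$.

For the upper bound, note that $u_\eps*P_i\le C\eps^{a_i-d}$. Parseval's identity, with $\eps$ a small multiple of $1/N$, gives $\sum_{|n|\le N}|\widehat P_i(n)|^2\le CN^{d-a_i}$. Summing over dyadic $N$,
\[
\sum_n|\widehat\kappa|^2|1-\widehat u_\eps|^2|\widehat P_i|^2\le C\sum_N N^{-e_i}\min(1,\eps^4N^4)\le C\eps^{e_i}\log(1/\eps).
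\]
Take $\eps_i=(m\log m)^{-1/e_i}$ and $q=\sum_{i\ge0}u_{\eps_i}*P_i$. Then $mH^2(f,f_q)=O(1)$, and \eqref{entb} gives
\[
\limsup\frac{V(m)}{\log m}\le\sum_{i\ge0}P(E_i)\frac{d-a_i}{e_i}.
\]

For the lower bound, take $q$ with $J_m(q)\le V(m)+1$. By \eqref{four}, the squared Sobolev norm of $q-P$ of order $-\beta$ is $O(m^{-1}\log m)$. For $i\ge1$ now put $\eps_i=m^{-1/(e_i+2\eta)}$, and let $B_i$ be the $2\eps_i$--neighborhood of $E_i$. These sets are disjoint for large $m$. An $\eps_i$--separated subset of $E_i$ has at most $C\eps_i^{-a_i-\eta}$ points, so $|B_i|\le C\eps_i^{d-a_i-\eta}$.

Mollify the indicator of the $\eps_i$--neighborhood of $E_i$ at scale $\eps_i$. The result lies between the indicators of $E_i$ and $B_i$, and its squared Sobolev norm of order $\beta$ is at most $C\eps_i^{-2\beta}|B_i|\le C\eps_i^{-e_i-\eta}$. Its integral against $q-P$ therefore tends to zero, so $q(B_i)\ge P(E_i)-o(1)$. By \eqref{entb},
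\[
\liminf\frac{V(m)}{\log m}\ge\sum_{i\ge1}P(E_i)\frac{d-a_i-\eta}{e_i+2\eta}.
\]
Since $a_i\le\alpha\le a_i+\eta$ on $E_i$ for $i\ge1$, both bounds tend to the integral as $\eta\to0$.
\end{proof}

For instance, the wrapped Laplace kernel has $d=1$ and $\beta=2$. The limit is then $1/6$ for a discrete $P$, about $0.051$ for the middle--thirds Cantor measure, and zero for a density.

Next we consider a standard model in astronomy, point sources on a positive background.

\begin{theorem}\label{bright}
Let $\kappa$ be a wrapped normal density, $\widehat\kappa(n)=e^{-c|n|^2}$. Let $P=\sum_{i=1}^Iw_i\delta_{\theta_i}+b(\theta)\,\d\theta$, where $w=\sum_iw_i>0$ and $b$ is bounded away from zero and infinity. Then
\[
S_m\sim\frac{d(d+2)}8\,w\,\log\log m .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{exact}, we must show that $V(m)\sim\frac14d(d+2)w\log\log m$. Let $P_a$ be the atomic part of $P$. Put $N=C_1\sqrt{\log m}$ and $\eps=c_1N^{-(d+2)/2}$, and let $v$ be the Fourier sum of $P_a-u_\eps*P_a$ over $|n|\le N$. Then $\int v=0$, and $|v|\le C\eps^2N^{d+2}\le\inf b$ if $c_1$ is small. So $q=u_\eps*P_a+(b+v)$ is a density whose coefficients agree with those of $P$ for $|n|\le N$. For large $C_1$, \eqref{four} gives $mH^2(f,f_q)=O(1)$. By \eqref{entb}, $D(q,p_0)\le wd\log(1/\eps)+O(1)$, which is the upper bound.

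Conversely, take $q$ with $J_m(q)\le V(m)+1$. By \eqref{four}, there is $c_2>0$ such that $|\widehat q(n)-\widehat P(n)|\le m^{-1/4}$ for $|n|\le c_2\sqrt{\log m}$ and large $m$. Now let $N=\lfloor c_3\sqrt{\log m}\rfloor$, and consider the trigonometric polynomials
\[
\rho(y)=\sum_{l=1}^d\sin^2\pi y_l\asymp|y|^2,\qquad
W(y)=\prod_{l=1}^d\Big(\frac{\sin\pi Ny_l}{N\sin\pi y_l}\Big)^{2d+4}.
\]
We have $0\le W\le W(0)=1$ and $W(y)\le C(1+N|y|)^{-2d-4}$. For small $c_3$, the integrals of any translate of $W$ or $W\rho$ under $q$ and $P$ differ by $O(N^dm^{-1/4})$. Evaluating them under $P$, we find
\[
\int W(\theta-\theta_i)\,q\,\d\theta\ge w_i-o(1),\qquad
\int W(\theta-\theta_i)\,|\theta-\theta_i|^2q\,\d\theta\le CN^{-d-2}.
\]
By Markov's inequality, the ball about $\theta_i$ of radius $N^{-(d+2)/2}\log N$ has $q$--mass at least $w_i-o(1)$. Now \eqref{entb} gives the lower bound.
\end{proof}

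Testing against non--negative polynomials that vanish at the atoms, as we do here and in the next proof, is a standard tool in sparse recovery; see de Castro and Gamboa (2012).

Without a background, we can find the asymptotics of the individual residuals. Two elementary facts are needed.

\begin{lemma}\label{lem}
(i) If $e^L$ is a density and the second derivatives of $L$ are bounded by $M\ge1$ on a fixed ball about $\theta$, then $L(\theta)\le\frac d2\log M+C$.

(ii) Let $a_m$ be non--increasing, with $\sum_{j<m}a_j\le c\log m+O(1)$. If $a_m\ge c/m-b_m$ for a summable sequence $b_m\ge0$, then $ma_m\to c$.
\end{lemma}

\begin{proof}
On a ball about $\theta$ with radius of order $M^{-1/2}$, the average of $L$ is at least $L(\theta)-C$. Jensen's inequality gives (i). In (ii), the non--negative terms $a_m-c/m+b_m$ have bounded partial sums, so $\sum_m(a_m-c/m)$ converges. For fixed $t>1$, the sums of $a_j$ over $m/t\le j<m$ and over $m\le j<tm$ therefore both tend to $c\log t$. Compare each with $a_m$ by monotonicity, and let $t\downarrow1$.
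\end{proof}

We write $\tO(m^c)$ for a quantity bounded in absolute value by $Cm^c(\log m)^C$ for large $m$.

\begin{theorem}\label{dark}
If $\kappa\in C^3$ and $P=\sum_{i=1}^Iw_i\delta_{\theta_i}$, with distinct $\theta_i$ and $w_i>0$, then $mD_m\to d/8$.
\end{theorem}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f\,\d x)$. Put $\lambda_m=\sum_{j<m}g_j$ and $\Psi_m=\sum_{j<m}\psi(r_j)$, so that
\begin{equation}\label{log}
L_m:=\log p_m=\int k(x,\cdot)\lambda_m(x)\,\d x-\Psi_m .
\end{equation}

{\em Step 1: preliminary bounds.} The density $q=u_\eps*P$, with $\eps=m^{-1/4}$, has $|f_q-f|\le C\eps^2$. So $V(m)=O(\log m)$, and Theorem~\ref{two} gives $mD_m\le S_m=O(\log m)$. Hence $\|\lambda_m\|=\tO(m^{1/2})$. Also $\|r_j-1\|_{C^3}\le C\sqrt{D_j}$ and $\|\psi(r_j)\|_{C^3}\le CD_j$, so
\begin{equation}\label{c3}
\|\Psi_m\|_{C^3}=O(\log m),\qquad \|L_m\|_{C^3}\le C\|\lambda_m\|+O(\log m)=\tO(m^{1/2}).
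\end{equation}

Let $\ell(\theta)$ be the distance from $\theta$ to the nearest atom. By \eqref{four}, a fixed trigonometric polynomial has integrals under $p_m$ and $P$ that differ by $O(\sqrt{D_m})$. The choice $\prod_i\rho(\cdot-\theta_i)\asymp\ell^2$ gives
\begin{equation}\label{mom}
\int\ell^2p_m\le C\sqrt{D_m}=\tO(m^{-1/2}).
\end{equation}
The values and gradients at the atoms of any $\phi\in C^2$ can be matched by a polynomial from a fixed finite--dimensional space, with error at most $C\|\phi\|_{C^2}\,\ell^2$. Therefore
\begin{equation}\label{stab}
\Big|\int\phi\,p_m-\int\phi\,\d P\Big|\le C\|\phi\|_{C^2}\sqrt{D_m}.
\end{equation}
Taking $\phi=k(x,\cdot)$ shows that $\sup|g_m|=\tO(m^{-1/2})$. Consequently both $\chi_m^2$ and $\|g_m\|^2$ equal $2D_m+\tO(m^{-3/2})$. Taking $\phi=\psi(r_j)$ and using \eqref{mono} shows that $\int\psi(r_j)\,\d P\le C(D_j-D_{j+1})+CD_j^{3/2}$. Thus $\int\Psi_m\,\d P=O(1)$.

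{\em Step 2.} We claim that
\begin{equation}\label{equi}
\int L_m\,\d P-\int L_m\,p_m=\frac d2+\tO(m^{-1/8}).
\end{equation}
Let $R=m^{-1/8}$. Take smooth cutoffs $0\le\zeta_i\le1$, equal to one on $B(\theta_i,R)$ and supported in $B(\theta_i,2R)$, with $|\nabla\zeta_i|\le C/R$. Write $y=\theta-\theta_i$. By \eqref{mom},
\[
\int_{\ell\ge R}p_m=\tO(m^{-1/4}),\qquad\int_{\ell\ge R}\ell\,p_m=\tO(m^{-3/8}).
\]
Apply \eqref{stab} to a fixed cutoff about $\theta_i$, and to its product with $y$. With the last display, this gives
\[
\int\zeta_ip_m=w_i+\tO(m^{-1/4}),\qquad\int\zeta_i\,y\,p_m=\tO(m^{-3/8}).
\]
Integration by parts gives $\int\zeta_ip_m\nabla L_m=-\int p_m\nabla\zeta_i=O(1)$. By \eqref{c3} and \eqref{mom}, $\int\zeta_ip_m|\nabla L_m-\nabla L_m(\theta_i)|=\tO(m^{1/4})$. Hence $\nabla L_m(\theta_i)=\tO(m^{1/4})$.

The trapezoidal rule reads
\[
L_m(\theta_i)-L_m(\theta)=-\tfrac12\,y\cdot\nabla L_m(\theta)-\tfrac12\,y\cdot\nabla L_m(\theta_i)+O(\|L_m\|_{C^3}|y|^3).
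\]
Integrate it against $\zeta_ip_m$. The first term on the right contributes $\frac12\int p_m\,\mathrm{div}(\zeta_iy)=\frac d2w_i+\tO(m^{-1/4})$. The second contributes $\tO(m^{1/4-3/8})$. The third contributes $\tO(m^{-1/8})$, since $|y|^3\le2R\ell^2$ on the support of $\zeta_i$. So
\begin{equation}\label{loc}
L_m(\theta_i)\int\zeta_ip_m-\int\zeta_ip_mL_m=\frac d2w_i+\tO(m^{-1/8}).
\end{equation}
By Lemma~\ref{lem}(i), $L_m\le C\log m$, and so $p_m|L_m|\le C(p_m+m^{-1})\log m$. It follows that $\int(1-\sum_i\zeta_i)p_m|L_m|=\tO(m^{-1/4})$ and, from \eqref{loc}, that $L_m(\theta_i)=O(\log m)$. Summing \eqref{loc} over $i$ proves \eqref{equi}.

{\em Step 3.} By \eqref{log}, \eqref{equi}, and \eqref{stab} with $\phi=\Psi_m$, we have $\int\lambda_m(f-f_m)=d/2+\tO(m^{-1/8})$. Since $fg_m=f-f_m+f_mg_m^2$,
\[
\langle\lambda_m,g_m\rangle=\frac d2+\tO(m^{-1/8}).
\]
But $\lambda_{m+1}=\lambda_m+g_m$, so $\|\lambda_m\|^2=dm+\tO(m^{7/8})$. The Cauchy--Schwarz inequality now gives $\|g_m\|^2\ge d/(4m)+\tO(m^{-9/8})$, that is,
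\[
D_m\ge\frac d{8m}+\tO(m^{-9/8}).
\]
In the other direction, \eqref{c3} improves to $\|L_m\|_{C^3}\le C\sqrt m$. By Lemma~\ref{lem}(i),
\[
2S_m+O(1)=\sum_{j<m}\chi_j^2=\int(L_m+\Psi_m)\,\d P\le\frac d4\log m+O(1).
\]
Lemma~\ref{lem}(ii) completes the proof.
\end{proof}

The limit does not depend on the blur, or on the number, positions and weights of the sources.

\section{Equations without a solution}

Replace $f\,\d x$ in \eqref{em} by a probability measure $F$ that need not be a mixture. Suppose there is a best--fitting mixture $f_*=f_{P_*}$, positive $F$--almost everywhere, with the usual optimality property
\[
r_*(\theta):=\int\frac{k(x,\theta)}{f_*(x)}\,\d F(x)\le1\quad\text{for all }\theta .
\]
The quantity of interest is the gap $G_m=\int\log(f_*/f_m)\,\d F$.

This case reduces to Section~3. Add a point $\partial$ to $\XX$ and use the reference measure $F+\delta_\partial$. Take the kernel equal to $k/f_*$ on $\XX$ and $1-r_*$ at $\partial$, and take the indicator of $\XX$ as data. The iterates are unchanged, the residuals are the $G_m$, and the solutions are the optimal mixing densities. So, if $f_*\le Af_m$ holds $F$--almost everywhere for all $m$, then $\sum_mG_m<\infty$ exactly when some optimal mixing density has finite entropy relative to $p_0$.

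The main example is the empirical distribution $F$ of $X_1,\dots,X_n$. For continuous positive $k(X_i,\cdot)$ on a compact set, a nonparametric maximum likelihood estimate $P_*$ exists, $r_*\le1$, and $r_*=1$ on the support of $P_*$ (Lindsay, 1983). Chae, Martin and Walker (2018) study convergence of the algorithm to this estimate. The method of Theorem~\ref{dark} gives the exact rate of the likelihood.

\begin{theorem}\label{npmle}
Let $F$ be an empirical distribution and $\Theta\subset\RR^d$ a compact cube. Let $p_0$ and all $k(X_i,\cdot)$ be positive and $C^3$. Suppose that $\{r_*=1\}$ consists of finitely many interior points, at each of which $r_*$ has a nonsingular Hessian. Then $mG_m\to d/2$.
\end{theorem}

\begin{proof}
The gaps are non--increasing by \eqref{mono}. Where $r_*=1$, Jensen's inequality gives $\log r_j\ge\int(k/f_*)\log(f_*/f_j)\,\d F$, so $\int\log r_j\,\d P_*\ge G_j$. The function $L_m=\log p_m$ has $\|L_m\|_{C^2}\le Cm$. By Lemma~\ref{lem}(i),
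\begin{equation}\label{Gup}
mG_m\le\sum_{j<m}G_j\le\int\log(p_m/p_0)\,\d P_*\le\frac d2\log m+O(1).
\end{equation}
Let $\ell$ be the distance to $\{r_*=1\}$, so that $1-r_*\asymp\ell^2$. We have
\[
G_m=\int(1-r_*)\,p_m+\int\psi(f_m/f_*)\,\d F .
\]
Both terms are non--negative. Hence $\int\ell^2p_m=\tO(m^{-1})$ and $f_m(X_i)-f_*(X_i)=\tO(m^{-1/2})$. The second estimate implies $\|L_m-m\log r_*\|_{C^2}=\tO(m^{1/2})$.

Near a point of $\{r_*=1\}$, choose affine coordinates $y$ in which $1-r_*=\frac12|y|^2+O(|y|^3)$. In these coordinates the Laplacian of $L_m$ is
\[
\Delta L_m=-md+O(m|y|)+\tO(m^{1/2}).
\]
Let $\zeta$ be a cutoff as before, now with $R=m^{-1/4}$ and $|\Delta\zeta|\le C/R^2$, and put $v=\int\zeta p_m$. The mass of $p_m$ on $\{\ell\ge R\}$ is $\tO(m^{-1/2})$. Integrating by parts,
\begin{align*}
0&\le\int\zeta\,|\nabla L_m+my|^2p_m\\
&=\int p_m\Delta\zeta-\int\zeta p_m\Delta L_m-2m\int p_m\,\mathrm{div}(\zeta y)+m^2\int\zeta|y|^2p_m\\
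&=-mdv+m^2\int\zeta|y|^2p_m+\tO(m^{1/2}).
\end{align*}
Also $\int\zeta|y|^3p_m=\tO(m^{-5/4})$. Sum over the points of $\{r_*=1\}$, whose masses $v$ add up to $1+\tO(m^{-1/2})$. This gives
\[
G_m\ge\int(1-r_*)\,p_m\ge\frac d{2m}+\tO(m^{-5/4}).
\]
The result follows from \eqref{Gup} and Lemma~\ref{lem}(ii).
\end{proof}

Thus, for a fixed sample satisfying these conditions, the log--likelihood after $m$ steps falls short of its maximum by $\{1+o(1)\}\,nd/(2m)$.

\section{Conclusion}

Under condition \eqref{A}, the residuals of the multiplicative algorithm play the role that the singular system plays in Hilbert space. Their series converges exactly when there is a solution of finite entropy, and its tail measures the divergence from the solution set to the current iterate. When the series diverges, its growth is that of an entropy--penalized minimum, which can be estimated without following the iteration.

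Several questions remain. For kernels such as the normal on the whole line, our criterion is guaranteed only for the averaged equation \eqref{avg}, and it would be useful to know for which starting densities the averaging can be omitted. Theorems~\ref{dim} and~\ref{bright} concern partial sums, and we have not determined the individual residuals in those cases. Finally, the proof of Theorem~\ref{exact} uses uniqueness, and we do not know whether part (ii) holds without it.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aubin-Frankowski, P.-C., Korba, A. and L\'eger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. {\em Advances in Neural Information Processing Systems} 35.

Burger, M., Resmerita, E. and Benning, M. (2020). An entropic Landweber method for linear ill-posed problems. {\em Inverse Problems} 36. arXiv:1906.10032.

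Chae, M., Martin, R. and Walker, S. G. (2018). Convergence of an iterative algorithm to the nonparametric MLE of a mixing distribution. {\em Statist. Probab. Lett.} 140, 142--146.

Chae, M., Martin, R. and Walker, S. G. (2019). On an algorithm for solving Fredholm integrals of the first kind. {\em Stat. Comput.} 29, 645--654. arXiv:1709.02695.

Chizat, L. (2022). Convergence rates of gradient methods for convex optimization in the space of measures. {\em Open J. Math. Optim.} 3.

Clason, C., Kaltenbacher, B. and Resmerita, E. (2018). Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722.

Cover, T. M. (1984). An algorithm for maximizing expected log investment return. {\em IEEE Trans. Inform. Theory} 30, 369--373.

Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. {\em Statist. Decisions}, Suppl.\ 1, 205--237.

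de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. {\em J. Math. Anal. Appl.} 395, 336--354.

Diaz, J. B. and Metcalf, F. T. (1970). On iteration procedures for equations of the first kind, $Ax=y$, and Picard's criterion for the existence of a solution. {\em Math. Comp.} 24, 923--935.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. {\em Amer. J. Math.} 73, 615--624.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.} 11, 86--94.

Lucy, L. B. (1974). An iterative technique for the rectification of observed distributions. {\em Astron. J.} 79, 745--754.

M\"ulthei, H. N. and Schorr, B. (1989). On properties of the iterative maximum likelihood reconstruction method. {\em Math. Methods Appl. Sci.} 11, 331--342.

Pouchol, C. and Verdier, O. (2020). The ML-EM algorithm in continuum: sparse measure solutions. {\em Inverse Problems} 36. arXiv:1909.01966.

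Resmerita, E., Engl, H. W. and Iusem, A. N. (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. {\em Inverse Problems} 23, 2575--2588.

Richardson, W. H. (1972). Bayesian-based iterative method of image restoration. {\em J. Opt. Soc. Amer.} 62, 55--59.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\em Ann. Statist.} 21, 14--44.

Vardi, Y. and Lee, D. (1993). From image deblurring to optimal investments: maximum likelihood solutions for positive linear inverse problems. {\em J. Roy. Statist. Soc. B} 55, 569--612.
\endgroup

\end{document}
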